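Claude

*Autonomous unpublished manuscript*

Research Note

# The limits of quantity bidding in combinatorial network auctions

## Abstract

Combinatorial auctions become tractable under restrictions of two different kinds. Tennenholtz used matching techniques to solve auctions with quantity-constrained bids, and also auctions whose bundles are paths in a tree. We determine how far these two cases can be merged. The $m$ goods are the nodes of a connected graph, and a bid names a connected region and offers a price for each number of goods from it. Bids for whole paths, together with bids for any one good on a path, are already NP-hard on trees. In general, the complexity is governed by the number $N$ of connected sets of the graph. Every such auction can be solved in time $N^3$ times a polynomial, and has a linear programming formulation of that size. Conversely, on *every* connected graph, and up to factors polynomial in $m$, exact linear programming formulations need $N^{\Omega(1)}$ inequalities in the worst case. Under the non-uniform exponential time hypothesis, the same bound holds for running time. For path bids with unary prices on a tree with $t$ internal nodes, we prove corresponding upper and conditional lower bounds on randomized running time, with $\min(N,2^t)$ in place of $N$.

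*Keywords:* Combinatorial auctions; Network auctions; Matching; Lower bounds; Extended formulations

## 1. Introduction

An auctioneer who accepts bids on bundles must find an allocation of maximal revenue. This problem is NP-hard [14], so it matters which kinds of bids can be admitted safely. Consider the sale of kiosk sites along a railway network. One buyer may want all the sites between two towns. Another may offer \$400 for any one site along her route, and a third may offer \$900 for any three sites along his, and nothing for fewer. Each buyer cares about a connected part of the network, and within it only about quantity.

Earlier tractability results fall into two groups. The first restricts how an offer depends on quantity. Tennenholtz [16] used b-matching to solve quantity-constrained, almost-additive and certain symmetric bids. Algorithms for general factors [4,8] handle any set of permitted quantities that never skips two consecutive values. The second group restricts the shape of the bundles, to intervals of a line [14], paths in a tree [16], or connected sets in a graph of bounded treewidth [3]. Tennenholtz also showed that two of his cases from the first group can be solved together. This suggests asking whether quantity bids can be solved together with his network auctions.

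We answer this question for every network, up to a constant in the exponent and polynomial factors. Let $N$ be the number of connected sets of the network.

- Arbitrary quantity bids on connected regions can be solved in time polynomial in $N$ and the input size (Theorem 1). This gives a polynomial algorithm on trees with a bounded number of leaves.
- On general trees the two cases cannot be combined unless P = NP, even when each quantity-constrained bid asks for a single good on a path (Theorem 3).
- No network admits anything better than a fixed power of $N$. For running time this assumes the non-uniform exponential time hypothesis (Theorem 4). For exact linear programming formulations it is unconditional (Theorem 5).
- For path bids on a tree with $t$ internal nodes, a randomized matching algorithm takes time polynomial in $2^t$ and the input size, when prices are written in unary (Theorem 2). Under the same hypothesis, the better of our two algorithms is optimal up to a polynomial on every tree (Theorem 4).

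The closest algorithm known to us is Lawler's dynamic program for preemptive scheduling [9], which solves bids of the form "any $q$ goods of this interval" on a line. Onn [13] allows arbitrary functions of quantity when the graph joining bids to goods has bounded treewidth. In our setting that graph can be complete bipartite even on a line. The number of connected sets was used as a parameter for coalitional games by Elkind [5]. The idea of proving a lower bound for every graph, rather than for one hard family, follows Marx [12].

Section 2 gives the definitions. Sections 3 and 4 present the algorithms, and Sections 5–7 present the lower bounds.

## 2. Preliminaries

A *network* is a connected graph $G$ whose node set $V$ consists of $m\ge2$ goods. A non-empty set of goods is *connected* if it induces a connected subgraph, and $N$ is the number of such sets. In a tree, $t$ is the number of internal (non-leaf) nodes. Logarithms are to base 2.

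**Definition 1.** A *quantity bid* is a pair $(R,f)$, where the *region* $R$ is connected and $f:\{0,\dots,|R|\}\to\mathbb Z_{\ge0}$ is a table of offers with $f(0)=0$. It is a *path bid* if $R$ is the node set of a path. Given bids $(R_1,f_1),\dots,(R_n,f_n)$, an *allocation* consists of disjoint sets $S_j\subseteq R_j$. Its *revenue* is $\sum_j f_j(|S_j|)$.

A *threshold bid* pays a fixed amount for $q$ or more goods of its region, and nothing for fewer. It is a *bundle bid* if $q=|R|$, and a *unit-demand bid* if $q=1$. Bundle bids on paths of a tree are the network bids of [16, Definition 6]. Unit-demand bids are a special case of the quantity-constrained bids of [16, Definition 1].

Unlike [16], we do not let a bidder price the goods of its region separately. Together with arbitrary quantity terms, this would make every network hard. Indeed, take an instance of exact cover by triples. Let each triple bid on all of $V$, offering 1 for each of its own goods and a bonus of 3 for receiving at least three goods. Then revenue $2m$ is attainable exactly when a cover exists.

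With an allocation we associate the 0/1 vector $y$ in which $y_{j,q}=1$ if and only if $|S_j|=q$, for $q\ge1$. The convex hull of these vectors is the *auction polytope*. The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase under taking faces or linear images.

The exponential time hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\delta s})$ [7]. By *non-uniform ETH* we mean that, for some $\delta>0$ and all large $s$, Boolean circuits for this problem need $2^{\delta s}$ gates.

## 3. Networks with few connected sets

A line or a cycle has at most $m^2$ connected sets, and a tree with $\ell$ leaves has at most $m^\ell$. On such networks the offers need no restriction at all.

**Theorem 1.** *An auction with $n$ quantity bids can be solved in time $N^3$ times a polynomial in the input size. Its polytope has extension complexity $O(nmN^3)$.*

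**Proof.** Order the goods $g_1,\dots,g_m$ so that every initial segment is connected. Call a set *rooted* if it is empty, or is connected and contains $g_1$. Unions of rooted sets are rooted, and all rooted sets can be listed by adding one good at a time.

Sort the bids by the first good of their regions. Let $D_j$ be the set of goods preceding the first good of $R_j$, and let $D_{n+1}=\emptyset$. Then $D_j$ is rooted and is disjoint from $R_i$ for all $i\ge j$.

For rooted sets with $D_j\subseteq Y\subseteq U$, let $X(j,Y,U)$ be the set of vectors $(|S_j|,\dots,|S_n|)$, where the sets $S_i\subseteq R_i\setminus Y$ are disjoint and $S_i=\emptyset$ unless $R_i\subseteq U$. We claim that $X(j,Y,U)$ is the union of the following sets, where $e_j$ is the unit vector of bid $j$.

1. $\{0\}\times X(j+1,\,Y\cup D_{j+1},\,U\cup D_{j+1})$.
2. $e_j+X(j,Y\cup\{h\},U)$, whenever $R_j\subseteq U$, $h\in R_j\setminus Y$, and $Y\cup\{h\}$ is rooted.
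3. $X(j,Y,Z)+X(j,Z,U)$, whenever $Z$ is rooted, $Y\subsetneq Z\subsetneq U$, and $R_j\not\subseteq Z$.

The set in (1) consists of the members of $X(j,Y,U)$ with $x_j=0$. In (2) we give $h$ to bid $j$. In (3) the first part sells goods of $Z$ to bids whose regions lie in $Z$, and the second part sells other goods to other bids. Hence all these sets are contained in $X(j,Y,U)$.

Conversely, let $x\in X(j,Y,U)$ with $x_j>0$. Then $R_j\subseteq U$ and $R_j\not\subseteq Y$. A good $h$ as in (2) exists. If $R_j$ meets $Y$, this follows from the connectivity of $R_j$. Otherwise the first good of $R_j$ will do, because $D_j\subseteq Y$.

Suppose that $x-e_j\notin X(j,Y\cup\{h\},U)$. We split along a tight set, as in the Halmos–Vaughan proof of Hall's theorem [6]. Put $x[Z]=\sum_{i\ge j:\,R_i\subseteq Z}x_i$. Hall's theorem gives a set $Z$ with $Y\cup\{h\}\subseteq Z\subseteq U$ and
$$(x-e_j)[Z]>|Z\setminus Y|-1 .$$
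Since $x[Z]\le|Z\setminus Y|$, we must have $R_j\not\subseteq Z$ and $x[Z]=|Z\setminus Y|$. So an allocation realizing $x$ sells all of $Z\setminus Y$ to bids whose regions lie in $Z$.

Let $Z'$ be the component of $G[Z]$ containing $Y\cup\{h\}$. Regions are connected, so all of $Z'\setminus Y$ is sold to bids whose regions lie in $Z'$. Thus $x$ belongs to the set (3) for $Z'$. This proves the claim.

For $0\le q\le|R_j\cap Y|$ define
$$F(j,q,Y,U)=\max_{x\in X(j,Y,U)}\Big(f_j(q+x_j)+\sum_{i>j}f_i(x_i)\Big),$$
and put $F(n+1,0,\cdot,\cdot)=0$. In (3) each bid is served in at most one part, and bid $j$ only in the second. Therefore $F(j,q,Y,U)$ is the largest of the terms
$$f_j(q)+F(j+1,0,Y\cup D_{j+1},U\cup D_{j+1}),$$
$$F(j,q+1,Y\cup\{h\},U),\qquad F(j,0,Y,Z)+F(j,q,Z,U),$$
with $h$ and $Z$ as in (2) and (3). Each call increases $j$, or keeps $j$ and shrinks $U\setminus Y$, so the recursion is acyclic. It has $O(nmN^3)$ terms in all. The optimal revenue is $F(1,0,D_1,V)$, and backtracking yields an allocation.

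For the polytope we use the standard translation of a dynamic program into a linear program [11]. Take a non-negative variable for each term. For each state with $j\le n$, require the sum of the variables of its terms to equal the sum of the variables of the terms that call it, plus 1 for the initial state. Let $y_{j,q}$ be the sum of the variables of the type (1) terms at the states $(j,q,\cdot,\cdot)$.

A complete expansion of the initial state gives a solution, by counting how often each term is used. By the claim, these solutions project exactly onto the vectors of allocations. Now take any solution, and expand the initial state at random, choosing terms in proportion to their variables. By induction along the acyclic order, the expected number of uses of each term equals its variable. So every solution is a convex combination of expansions. □

## 4. Trees with few internal nodes

A star has exponentially many connected sets. A path contains at most two leaves, however, so under path bids the leaves can be allocated by matching.

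**Theorem 2.** *For $n$ path bids on a tree, with offers at most $W$, the optimal revenue can be computed by a bounded-error randomized algorithm in time $2^{O(t)}\,\mathrm{poly}(n,m,W)$.*

**Proof.** We use the algebraic method for exact matching problems [2,10]. After adding a zero bid on each internal node, we may require that all internal nodes be sold. Number them $0,\dots,t-1$. For each bid $j$ and each set $S$ of leaves in $R_j$, put
$$\phi_{j,S}=\sum_I z^{f_j(|S|+|I|)}\,w^{|I|}\,u^{\sum_{i\in I}2^i},$$
where $I$ ranges over the sets of internal nodes in $R_j$. A sum of $t$ powers of two equals $2^t-1$ only if they are $1,2,\dots,2^{t-1}$. Hence revenue $p$ is attainable if and only if $z^pw^tu^{2^t-1}$ occurs in $\prod_j\phi_{j,S_j}$ for some disjoint sets of leaves $S_j$.

Build a multigraph on the leaves and one new node $c_j$ per bid. For bid $j$, represent $S=\{a\}$ by an edge $ac_j$ and $S=\{a,a'\}$ by an edge $aa'$, with weight $\phi_{j,S}/\phi_{j,\emptyset}$. The edges of one bid pairwise meet, so matchings correspond to choices of disjoint sets $S_j$. Double the number of nodes, joining each added node to all other nodes by edges of weight 1. Every matching now extends to a perfect matching.

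Multiply each edge weight by its own variable $\xi_e$, and form the skew-symmetric weight matrix, adding the weights of parallel edges. Its Pfaffian, multiplied by $\prod_j\phi_{j,\emptyset}$, equals
$$\sum_{M\text{ perfect}}\pm\prod_{e\in M}\xi_e\prod_j\phi_{j,S_j(M)} .$$
So the coefficient of $z^pw^tu^{2^t-1}$ is a non-zero polynomial in $\xi$ exactly when $p$ is attainable. Substituting random integers from a polynomial range for $\xi$ keeps the coefficient for the optimal $p$ non-zero with probability at least $2/3$. The degrees in $z,w,u$ are at most $nW$, $nt$ and $n2^t$. We find all coefficients by interpolating at positive integer points, where no $\phi_{j,\emptyset}$ vanishes. □

## 5. Bundle bids and unit demand together

On a tree, bundle bids on paths are tractable, and so are unit-demand bids [16, Theorems 1 and 6]. We now show that their mixture is hard.

**Theorem 3.** *Winner determination with bundle bids and unit-demand bids on paths is NP-hard, even on subdivided stars. Under ETH there is $c>0$ such that, for every large fixed $\ell$, it cannot be solved on subdivided stars with $\ell$ leaves in time $O(\sigma^{c\ell})$, where $\sigma$ is the input size.*

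The proof uses three tools, which are needed again in later sections.

### 5.1. Selections, prices and tiles

**Definition 2.** A *selection problem* of size $s$ is a graph on $s$ vertices with maximum degree at most 3. Each vertex has at most three *options*, and each option is a set of at most two incident edges. A *solution* picks one option per vertex so that no edge is picked at both ends.

A 3-CNF formula reduces to a selection problem of linear size. First replace the occurrences of each variable by copies tied in a cycle of implications [17]. Each variable then occurs at most three times, and each literal at most twice. Take the graph joining variables to the clauses containing them. For each truth value, a variable has the option consisting of the occurrences that this value falsifies. The options of a clause are its single edges.

All our hard auctions consist of threshold bids, and are priced in the same way. Each good receives a positive integer *price*. A bid with threshold $q$ offers the least total price of $q$ goods in its region. The revenue is then at most the total price of $V$, and we call an allocation *perfect* if it reaches this bound. This happens exactly when all goods are sold and every bid receives either nothing or $q$ cheapest goods of its region.

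The third tool makes a path of goods enforce an arbitrary condition. Suppose we are given an ordered list of *ports*. Each port $p$ has a positive integer size and a label $\lambda(p)$ from a set $B$ of $b$ labels. We are also given a family of subsets of $B$, called the *menu*. A set of ports is *legal* if their labels are distinct and form a member of the menu.

For each port $p$ in turn, and each $S\subseteq B$ containing $\lambda(p)$, lay out a *block* $(p,S)$ of $\mathrm{size}(p)$ consecutive goods. Put one *spacer* good before each block, and one at the end. This *gadget* has length
$$1+2^{b-1}\sum_p(\mathrm{size}(p)+1).$$
Place bundle bids, called *tiles*, on the following intervals of the gadget:

1. everything before a block $(p,\{\lambda(p)\})$;
2. everything strictly between blocks $(p,S)$ and $(p',S\cup\{\lambda(p')\})$, where $p<p'$ and $\lambda(p')\notin S$;
3. everything after a block $(p,S)$ with $S$ in the menu;
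4. the whole gadget, if $\emptyset$ is in the menu.

**Lemma 1.** *If disjoint tiles cover all spacers, then the uncovered goods consist of one block for each port of a legal set. Every legal set arises in this way.*

We call these ports and blocks *open*.

**Proof.** Every tile starts and ends at a spacer, so consecutive tiles of the cover are separated by exactly one block. If the cover has a single tile, it is of type (4). Otherwise let $(p_1,S_1),\dots,(p_k,S_k)$ be the separating blocks. By (1) and (2), $S_1=\{\lambda(p_1)\}$, and each later $S_i$ adds the new label $\lambda(p_i)$. By (3), $S_k$ is in the menu. Conversely, listing the ports of a legal set in order gives such a sequence. □

### 5.2. The reduction

**Definition 3.** A *spider* in $G$ consists of a connected set $C$, the *core*, and disjoint paths in $G-C$, the *legs*, each with its first node adjacent to $C$. We write $|L|$ for the number of nodes of a leg $L$.

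**Lemma 2.** *Given a spider and a selection problem of size $s\le\sum_L\lfloor\frac16\log|L|\rfloor$, one can construct in polynomial time an auction on $G$, with bundle bids and unit-demand bids on paths, that has a perfect allocation if and only if the selection problem has a solution.*

**Proof.** Assign the vertices to legs, at most $\frac16\log|L|$ of them to leg $L$. Number the edges joining vertices of different legs $1,\dots,E$. At the start of each leg in use, place the following gadget.

Its ports are the numbered edges with an end assigned to the leg, in increasing order. They have size 1 and distinct labels. Consider the ways of picking options for the vertices of the leg so that no edge between two of them is picked twice. Each such way contributes to the menu the set of numbered edges it picks. There are $b\le\frac12\log|L|$ ports, so the gadget has length $1+b2^b\le4^b\le|L|$.

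The blocks of a port $e$ have price $E+1-e$, and all other goods have price $E+1$. Each good outside the gadgets receives a bid for itself alone. For each numbered edge $e$, add a unit-demand bid. Its path runs from the last block of port $e$ on one leg, through the core, to the last block of port $e$ on the other leg. The cheapest goods on this path are exactly the blocks of these two ports.

In a perfect allocation the spacers can be sold only to tiles, so Lemma 1 applies on every leg. An open block of a port $e$ can be sold only to bid $e$. Hence $e$ is open on at most one leg, and the choices on the legs combine into a solution.

Conversely, given a solution, open the ports it picks and sell each open block to the bid of its edge. Together with the tiles and the bids for single goods, this is a perfect allocation. □

**Proof of Theorem 3.** For NP-hardness, apply Lemma 2 to a subdivided star with $s$ legs of 64 nodes. For fixed $\ell$, use $\ell$ legs of $64^{\lceil s/\ell\rceil}$ nodes. The auction then has size $2^{O(s/\ell)}$ and is built in that time. An $O(\sigma^{c\ell})$ algorithm would solve selection problems in time $2^{O(cs+s/\ell)}$. For small $c$ and large $\ell$ this contradicts ETH. □

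### 5.3. The idea behind the construction

Under bundle bids, at most one winning bid crosses the core, so the legs are almost independent. A unit-demand bid links two legs without taking the goods between its ends, and many such bids can win at once. The position of an open block records which ports were opened before it. In this way a leg $L$ stores $\Theta(\log|L|)$ bits. We show next that every network has a spider storing a constant fraction of $\log N$ bits, up to an additive $O(\log m)$.

## 6. Beyond stars

**Theorem 4.** *Assume non-uniform ETH. There are constants $c,d>0$ such that the following holds for every network $G$. Consider circuits that compute the optimal revenue of all auctions on $G$ with at most $m^d$ threshold bids and offers at most $m^d$.*

*(a) Every such circuit has at least $N^c/m^d$ gates.*

*(b) If $G$ is a tree and only path bids need be handled, every such circuit has at least $\min(N,2^t)^c/m^d$ gates.*

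Algorithms, including bounded-error randomized ones, can be turned into circuits with polynomial overhead. So under this hypothesis, quantity bids are tractable on a family of networks if and only if $N$ is polynomially bounded in $m$ on the family. For path bids with unary offers on a family of trees, the optimal revenue is computable in randomized polynomial time if and only if $\min(N,2^t)$ is polynomially bounded.

### 6.1. Finding a large spider

Let $\ell$ be the largest number of legs of a spider in $G$. Let $\Lambda$ be the largest value of $\sum_L\log|L|$ over all spiders in $G$.

**Lemma 3.** $N\le m^2+2^{15\ell+2\Lambda}$.

**Proof.** This is clear for cycles and for $m=2$, so we exclude these cases. Call the nodes of degree other than 2 *junctions*, and let $k$ be their number. Deleting them leaves a collection of paths, called *threads*.

The leaves of a spanning tree are the legs of a spider, so there are at most $\ell$ of them. Bankevich and Karpov [1, Theorem 1] proved that a connected graph with at least two nodes, $k$ of them of degree other than 2, has a spanning tree with at least $(k-2)/4+2$ leaves. Hence $k\le4\ell$.

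Fix a spanning tree. Fewer than $k$ threads lie in it together with both attaching edges, since it has no cycle. Every other thread contains one of its leaves. So there are at most $9\ell$ junctions and threads in all.

At most $m^2$ connected sets contain no junction. For any other connected set $U$, record whether each junction and thread lies in $U$ wholly, partly, or not at all. There are at most $3^{9\ell}\le2^{15\ell}$ records.

A thread $L$ lying partly in $U$ meets $U$ in an initial and a final segment, one of which may be empty. This leaves at most $|L|^2$ possibilities for $U\cap L$. No path in $U$ passes through such a thread. Therefore the junctions and threads lying wholly in $U$ form a connected set, and the threads lying partly in $U$ are the legs of a spider with this core. So each record belongs to at most $2^{2\Lambda}$ sets. □

### 6.2. The case of short legs

**Lemma 4.** *Given a spider with at least $24s$ legs and a selection problem of size $s$, one can construct in polynomial time an auction on $G$, with threshold bids, that has a perfect allocation if and only if the selection problem has a solution. If $G$ is a tree with $t\ge24s$, path bids suffice.*

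**Proof.** We restate the selection problem as an exact cover problem. The elements are the vertices and edges. The sets are the single edges, and $\{v\}\cup O$ for each option $O$ of each vertex $v$. There are at most $3s$ elements. All sets have size at most three, and at most $3s$ have size three.

Identify the elements with first nodes of distinct legs, and give them price 1. Every other good has price 2 and receives a bid for itself alone. For each set $A$, bid on $C\cup A$ with threshold $|A|$. Perfect allocations then correspond to exact covers.

Now let $G$ be a tree with $t\ge24s$. Replace each triple $\{a_1,a_2,a_3\}$ by three new elements $a,x,y$ and the sets
$$\{a,x,y\},\quad\{a_1,a\},\quad\{a_2,x\},\quad\{a_3,y\}.$$
An exact cover must use either the first of these sets or all three others, so the new problem is equivalent.

Each leg lies in its own component of $G-C$, so $G$ has at least $24s$ leaves. Root $G$ at an internal node $o$ such that no component of $G-o$ contains more than half of the leaves. Divide these components into two groups, each containing at least a quarter of the leaves.

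Pair every internal node with one of its children. Keep the pairs whose parents have even depth, or those whose parents have odd depth, whichever are more numerous. This gives at least $12s$ disjoint pairs, so one group contains at least $3s$ of them. Use these for the new elements $x,y$, with $y$ the child. Identify the remaining elements, at most $6s$ in number, with leaves of the other group.

These leaves have price 1. In the group containing the pairs, a node at depth $h$ has price $m+1-h$. All other nodes have price $m+1$. Each good that is not an element receives a bid for itself alone.

Every set $A$ is now the unique cheapest set of $|A|$ goods on some path. For a set of size at most two, take the path between its elements. For $\{a,x,y\}$, take the path from $a$ to $y$. Bid on this path with threshold $|A|$. Again, perfect allocations correspond to exact covers. □

**Proof of Theorem 4.** Let $1\le s\le(\log N)/700$, and in case (b) let also $s\le t/700$. At least one of the following holds:
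$$s\le\log m,\qquad s\le\Lambda/6-\ell,\qquad 24s\le\ell .$$
Indeed, otherwise $\log m<s$, $\ell<24s$ and $\Lambda<150s$, so Lemma 3 gives $\log N<660s+1$.

In the first case, selection problems of size $s$ are solved by enumeration in time polynomial in $m$. In the second case Lemma 2 reduces them to auctions on $G$, and in the third case Lemma 4 does so. These auctions have $m^{O(1)}$ bids, with offers $m^{O(1)}$. The spider depends only on $G$ and $s$, and can be built into a circuit.

Hence a circuit with $K$ gates for the auctions gives a circuit with $K+m^{O(1)}$ gates for formulas with $\Omega(s)$ clauses. Take $s$ as large as allowed and apply the hypothesis. If this $s$ is bounded by a constant, the stated bounds are trivial for large $d$. □

## 7. An unconditional bound for linear programs

Matching was proposed in [16] as an alternative to linear programming. For linear programs we can prove the lower bound without any hypothesis, and path bids suffice on every network. We use Rothvoss's theorem [15]: for even $r$, the perfect matching polytope of the complete graph $K_r$ has extension complexity $2^{\Omega(r)}$.

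**Theorem 5.** *There are constants $c,d>0$ such that every network has an auction with at most $m^d$ threshold bids, all on paths, whose polytope has extension complexity at least $N^c/m^d$.*

**Proof.** The perfect allocations span a face of the auction polytope. We construct an auction in which this face projects onto the perfect matching polytope of $K_r$, whenever $r$ is even and
$$r\le\ell\qquad\text{or}\qquad r\le\Lambda/16-\ell-\log m .$$
By Lemma 3, the largest such $r$ satisfies $\log N=O(r+\log m)$, which gives the theorem.

If $r\le\ell$, give price 1 to the first nodes of $r$ legs. Every other good has price 2 and receives a bid for itself alone. For each two of the $r$ nodes, bid with threshold 2 on a path joining them through the core. Perfect allocations are then perfect matchings.

In the second case, take a spider attaining $\Lambda$, and give leg $L$ capacity $\lfloor\frac18\log|L|\rfloor$. Divide the legs into a left and a right side whose total capacities differ by at most $\frac18\log m$. Each side then has capacity at least $r$.

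*Terminals and links.* For each vertex $v$ of $K_r$, assign a pair of *terminals* $v^+,\bar v^+$ to a left leg, and a pair $v^-,\bar v^-$ to a right leg. No leg receives more pairs than its capacity. The menu of a left leg consists of the sets containing both or neither of the terminals of each of its pairs. The menu of a right leg consists of the sets containing exactly one terminal of each of its pairs.

The *links* are $u^+v^-$ for $u\ne v$, and $\bar v^+\bar v^-$. Call a set of links *valid* if they are disjoint and the terminals they cover on each leg form a member of its menu. A valid set covers exactly one of $v^+$ and $v^-$ for each $v$. Thus the map $u^+v^-\mapsto uv$ takes the valid sets onto the perfect matchings of $K_r$. It remains to build one bid per link, so that the sets of links that win in perfect allocations are exactly the valid sets.

*The auction.* Number the terminals of each leg $1,\dots,b$, and use them as labels. Here $b\le\frac14\log|L|$ depends on the leg. The ports are arranged in *rounds*. Round $2\beta-1$ involves the legs with $b\ge\beta$, as follows.

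1. Each such left leg has one *small* port, with label $\beta$ and size 1.
2. Each such right leg has $b$ *large* ports, with labels $\alpha=1,\dots,b$ and sizes $2^{b+\alpha}$.

Round $2\beta$ is the same with the sides exchanged. On each leg, order the ports by round and then by label, and place the gadget at the start of the leg. It fits, because
$$1+2^{b-1}(b+b^2)(4^b+1)\le16^b\le|L| .$$
The goods in blocks of round $\rho$ have price $2m+1-\rho$, and all other goods have price $2m+1$. Each good outside the gadgets receives a bid for itself alone.

Consider a link whose terminals have numbers $\beta\le\alpha$, with ties broken arbitrarily. In the round where the first terminal has its small port, the second terminal has a large port, of size $2^{b+\alpha}$. The bid of the link has threshold $2^{b+\alpha}+1$. Its path runs from the outer end of the last block of the small port, through the core, to the outer end of the last block of the large port. The cheapest goods on this path are the blocks of the small port and of the large ports $1,\dots,\alpha$ of that round.

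*Correctness.* Given a valid set, open the two ports of each of its links, and sell the two open blocks to the bid of the link. This yields a perfect allocation.

Conversely, take a perfect allocation. Lemma 1 applies on each leg, and the open blocks of a round are sold to bids of that round. Fix a round and a leg that has large ports in it. A winning bid with large port $\alpha$ on this leg gets at most one good on its other leg, so it gets at least $2^{b+\alpha}$ goods here.

The open blocks of the large ports below $\alpha$ contain fewer than $2^{b+\alpha}$ goods, so port $\alpha$ is open. The open blocks of the ports up to $\alpha$ contain fewer than $2\cdot2^{b+\alpha}$ goods, so no second winning bid has this port.

Thus at most $b$ bids are served on this leg in this round. Together they take at most $b$ goods more than the total size of their large ports. Every large port has size greater than $b$, and all open goods are sold. Hence every open large port belongs to a winning bid.

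It follows that each of these bids takes exactly $2^{b+\alpha}$ goods here, and also takes the single open good of its small port. Every open small port is sold, and only to a bid having that port. So the winning links use only open ports, and use each open port exactly once. The open ports of each leg are legal, so the set of winning links is valid. □

Theorems 2 and 5 separate the two techniques. A tree with $O(\log m)$ internal nodes has $N=2^{\Omega(m)}$. On such a tree, path bids can require exponentially large linear programs, while matching computes the optimal revenue for unary offers in randomized polynomial time.

## 8. Conclusion

Quantity bids and network bids can be combined efficiently when the network has polynomially many connected sets, and under non-uniform ETH only then. Bounded treewidth, which suffices for bundle bids, is not enough. The number of connected sets also determines, unconditionally and up to a polynomial, the worst-case size of exact linear programs. For path bids on trees, matching supplies one further tractable case, that of few internal nodes.

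We have not determined the best exponent of $N$. We also do not know whether Theorem 2 can be made deterministic, or polynomial in the binary length of the offers.
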